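# Sharp convergence conditions for the subgradient-splitting method with boundedly delayed estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subgradient-splitting method of Nimana and Petrot, a mediator waits in every round for a new estimate from every agent. We study how far this requirement can be relaxed, for bounded delays in finite dimension and under their summability condition on the subgradient steps. Suppose that one agent is delayed and that its linear operator is not a multiple of an isometry. We prove that the method converges on all feasible problems if and only if a backlog sequence, determined by the delays and step sizes, is the sum of a square-summable sequence and a sequence of bounded variation. The same criterion holds for several delayed agents under a linear independence condition. In particular, with step sizes bounded away from zero, every infinite set of isolated lost replies of such an agent, however sparse, causes divergence on some problem.

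## 1 Introduction

A centralized multi-agent network consists of a mediator, who works in a space $\mathcal H$, and agents $i=1,\dots,m$, who work in spaces $\mathcal H_i$. All spaces are finite dimensional real Hilbert spaces. Agent $i$ sees the mediator's decision through a linear operator $A_i:\mathcal H\to\mathcal H_i$, and has a constraint operator $S_i$ and a cost $g_i$. The mediator has a constraint operator $T$. The problem is to find $x^*\in\operatorname{Fix}(T)$ that solves

$$\text{minimize } \sum_{i=1}^m g_i(A_ix)\quad\text{subject to } A_ix\in \operatorname{Fix}(S_i),\ i=1,\dots,m. \tag{1.1}$$

Nimana and Petrot [10, Theorem 4.1] proved convergence of a method for this problem in which every agent sends a new estimate in every round. If an estimate is late or lost, the obvious remedy is to use an older one. Two groups of results suggest that this should work. When the outdated quantity is a gradient or a fixed point residual, bounded delays are harmless for small step sizes [2, 7, 11]. When outdated operator values are averaged in a common space, which corresponds to $A_i=I$, the step sizes need not even depend on the delays [4, 6, 9, 12].

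We show that neither conclusion extends to the method of [10]. For bounded delays, Theorem 3.6 gives a sufficient condition for convergence and proves it necessary under a linear independence condition. Theorem 4.2 then covers every network. Under the step size conditions of [10], an agent may be delayed in every bounded pattern exactly when its operator $A_i$ is a multiple of an isometry. For any other agent, delays of one round defeat every constant step size, however small. Theorem 4.3 shows that this happens even with linear operators and periodic losses.

We use the following notions. An operator $U$ with $\operatorname{Fix}(U)\ne\emptyset$ is a *cutter* if $\langle x-Ux,q-Ux\rangle\le0$ for all $x$ and all $q\in\operatorname{Fix}(U)$. Equivalently,

$$\|Ux-q\|^2\le\|x-q\|^2-\|Ux-x\|^2. \tag{1.2}$$

It satisfies the *demiclosed principle* if $x_k\to x$ and $Ux_k-x_k\to0$ imply $Ux=x$.

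For a real sequence we write $\Delta t_k=t_{k+1}-t_k$. The space $BV$ consists of the sequences with $\sum_k|\Delta t_k|<\infty$, and $\ell^2+BV$ consists of the sums of an element of $\ell^2$ and an element of $BV$. Every sequence in $\ell^2+BV$ converges and has square-summable increments.

## 2 Problem Formulation

Fix nonzero operators $A_1,\dots,A_m$, and put

$$B_i=A_i^*A_i,\qquad L=\Big\|\sum_iB_i\Big\|\le\sum_i\|A_i\|^2 .$$

Thus $A_i$ is a multiple of an isometry exactly when $B_i$ is *scalar*, that is, a multiple of the identity. The remaining data range over the following class.

**Assumption 2.1**

(I) $T$ and all $S_i$ are cutters satisfying the demiclosed principle.

(II) Each $g_i:\mathcal H_i\to\mathbb R$ is convex.

(III) The set $\Omega=\operatorname{Fix}(T)\cap\bigcap_iA_i^{-1}(\operatorname{Fix}(S_i))$ is nonempty.

Let $\Psi$ be the set of points of $\Omega$ that solve (1.1).

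A *schedule* consists of step sizes $\gamma_k$ and integers $\sigma_i(k)$, for $k\ge1$, which satisfy the next condition. In round $k$, the mediator uses the estimate that agent $i$ computed in round $\sigma_i(k)$.

**Condition 2.2** There are a number $\bar\gamma<1/L$ and an integer $\tau\ge1$ such that

(C-1) $0<\gamma_k\le\bar\gamma$ and $\sum_k\gamma_k=\infty$;

(C-2) $\max\{1,k-\tau\}\le\sigma_i(k)\le k$ for all $i$ and $k$.

**Algorithm 2.3** Take $x_1\in\mathcal H$ and positive numbers $\alpha_k$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Agent $i$ computes
$$z_{k,i}=S_iA_ix_k-\alpha_kd_{k,i},\qquad d_{k,i}\in\partial g_i(S_iA_ix_k).$$

*Step 2.* The mediator computes
$$y_k=x_k+\gamma_k\sum_iA_i^*\big(z_{\sigma_i(k),i}-A_ix_k\big),\qquad x_{k+1}=Ty_k .$$

For $\sigma_i(k)=k$ this is [10, Algorithm 4.1]. There it is assumed that $0<\inf\gamma_k\le\sup\gamma_k<1/\sum_i\|A_i\|^2$, which implies (C-1). We keep the following requirement of [10]:

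$$\sum_k\alpha_k=\infty,\qquad \sum_ke_k<\infty,\quad\text{where } e_k=\alpha_k\Big(\sum_i\|d_{k,i}\|^2\Big)^{1/2}. \tag{2.1}$$

Call a schedule **safe** if, for all data satisfying Assumption 2.1, every run of Algorithm 2.3 that satisfies (2.1) converges to a point of $\Psi$. Our problem is to identify the safe schedules.

Let $D=\{i:\sigma_i(k)<k\text{ for some }k\}$ be the set of *delayed* agents. Define the **backlog** of agent $i$, and the total weight given to its $k$-th estimate, by

$$\beta_{k,i}=\sum_{l:\ \sigma_i(l)<k\le l}\gamma_l,\qquad \nu_{k,i}=\sum_{l:\ \sigma_i(l)=k}\gamma_l .$$

The backlog is the weight still to be given to estimates computed before round $k$. It has at most $\tau$ terms.

The set $\{l:\sigma_i(l)\le k\le l\}$ has the two disjoint decompositions

$$\{l:\sigma_i(l)<k\le l\}\cup\{l:\sigma_i(l)=k\}=\{l:\sigma_i(l)<k+1\le l\}\cup\{k\}. \tag{2.2}$$

Consequently,

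$$\beta_{k+1,i}-\beta_{k,i}=\nu_{k,i}-\gamma_k. \tag{2.3}$$

## 3 Convergence Results

We begin with sufficient conditions. Fix a schedule, data satisfying Assumption 2.1, and a run satisfying (2.1). Put $\theta=1-\bar\gamma L\in(0,1)$ and

$$R_k=\theta\|y_k-x_k\|^2+\|Ty_k-y_k\|^2+\gamma_k\sum_i\|(S_i-I)A_ix_{\sigma_i(k)}\|^2 .$$

Then

$$\|x_{k+1}-x_k\|^2\le 2R_k/\theta. \tag{3.1}$$

For $q\in\Omega$, write

$$\rho_k=\|x_k-q\|^2,\qquad a_{k,i}=\|A_i(x_k-q)\|^2,\qquad \mu_k=\max_{\max\{1,k-\tau\}\le j\le k}\rho_j .$$

**Lemma 3.1** *There is a summable sequence $\eta_k\ge0$ such that, for all $q\in\Omega$ and $k\ge1$,*

$$\rho_{k+1}+R_k\le\rho_k+\gamma_k\sum_i\big(a_{\sigma_i(k),i}-a_{k,i}\big)+\eta_k(1+\mu_k). \tag{3.2}$$

*Proof.* Let $w_i=z_{\sigma_i(k),i}-A_ix_k$. Expanding the square gives

$$\|y_k-q\|^2=\rho_k+\gamma_k\sum_i\Big(\|z_{\sigma_i(k),i}-A_iq\|^2-a_{k,i}-\|w_i\|^2\Big)+\|y_k-x_k\|^2 .$$

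Since $\|y_k-x_k\|^2\le\gamma_k^2L\sum_i\|w_i\|^2$, we have

$$\|y_k-x_k\|^2-\gamma_k\sum_i\|w_i\|^2\le-\Big(\frac1{\gamma_kL}-1\Big)\|y_k-x_k\|^2\le-\theta\|y_k-x_k\|^2 .$$

Inequality (1.2) for $S_i$, together with $2\sqrt{a_{j,i}}\le1+L\rho_j$, gives

$$\|z_{j,i}-A_iq\|^2\le a_{j,i}-\|(S_i-I)A_ix_j\|^2+e_j(1+L\rho_j)+e_j^2 .$$

Combining these with (1.2) for $T$ yields (3.2), with

$$\eta_k=\bar\gamma\sum_i\big((1+L)e_{\sigma_i(k)}+e_{\sigma_i(k)}^2\big).$$

This sequence is summable because each $\sigma_i$ takes each value at most $\tau+1$ times. ∎

**Lemma 3.2** *Suppose that $\{x_k\}$ is bounded, that $\sum_kR_k<\infty$, and that, for every $q\in\Omega$, $\liminf\mu_k=0$ implies $\rho_k\to0$. Then $\{x_k\}$ converges to a point of $\Psi$.*

*Proof.* Since $\sum\gamma_k=\infty$, there is a subsequence $k_n$ along which $\sum_i\|(S_i-I)A_ix_{\sigma_i(k)}\|^2\to0$ and $x_k$ tends to some $x^*$. By (3.1), $x_{k_n-l}\to x^*$ for $0\le l\le\tau$. Also $y_{k_n}\to x^*$ and $Ty_k-y_k\to0$. The demiclosed principle gives $x^*\in\Omega$. For $q=x^*$ we have $\mu_{k_n}\to0$, so $x_k\to x^*$.

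By (1.2), $S_iA_ix_k\to A_ix^*$. By (2.1), the subgradients $d_{k,i}$ tend to zero along a subsequence. Passing to the limit in the subgradient inequality shows that $A_ix^*$ minimizes $g_i$ for each $i$. Hence $x^*\in\Psi$. ∎

Part (a) of the next proposition counts the energy of the estimates in transit, an idea from the passivity analysis of delayed communication channels [1]. Bounded variation plays the same role here as in variable metric methods [5]. Part (b) is a version for cutters of the known delay tolerance of averaging [4, 6, 9].

**Proposition 3.3** *A schedule is safe in each of the following cases:*

*(a) $(\beta_{k,i})_k\in\ell^2+BV$ for every $i$;*

*(b) $B_i$ is scalar for every $i\in D$.*

*Proof.* We verify the hypotheses of Lemma 3.2. Fix $q\in\Omega$.

(a) Put

$$V_k=\rho_k+\sum_i\ \sum_{l:\ \sigma_i(l)<k\le l}\gamma_l\,a_{\sigma_i(l),i}.$$

Then $\rho_k\le V_k\le(1+m\tau)\mu_k$. By (2.2), the $i$-th inner sum changes by $\nu_{k,i}a_{k,i}-\gamma_ka_{\sigma_i(k),i}$ when $k$ increases by one. So (3.2) and (2.3) give

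$$V_{k+1}+R_k\le V_k+\sum_i(\beta_{k+1,i}-\beta_{k,i})a_{k,i}+\eta_k(1+\mu_k). \tag{3.3}$$

For $K>N$, let $M=\max_{N\le k\le K}\mu_k$ and $R=\sum_{k=N}^{K-1}R_k$. Fix $i$, omit it from the notation, and write $\beta=p+v$ with $p\in\ell^2$ and $v\in BV$. Summation by parts gives

$$\sum_{k=N}^{K-1}a_k\Delta\beta_k=\sum_{k=N}^{K-1}a_k\Delta v_k+p_Ka_K-p_Na_N-\sum_{k=N}^{K-1}p_{k+1}\Delta a_k .$$

Here $a_k\le LM$, and $|\Delta a_k|\le2L\sqrt{2MR_k/\theta}$ by (3.1). By the Cauchy–Schwarz inequality, the right side is at most

$$LM\sum_{k\ge N}|\Delta v_k|+\Big(\sum_{k\ge N}p_k^2\Big)^{1/2}\Big(2LM+L\sqrt{2/\theta}\,(M+R)\Big).$$

Summing (3.3) therefore gives

$$\rho_K+R\le(1+m\tau)\mu_N+\delta_N(1+M+R),$$

where $\delta_N\to0$ and $\delta_N$ does not depend on $K$. When $\delta_N\le1/2$, it follows that

$$\rho_K+R/2\le(1+m\tau)\mu_N+\delta_N+M/2. \tag{3.4}$$

Now $M=\max\{\mu_N,\rho_{N+1},\dots,\rho_K\}$ is nondecreasing in $K$. Applying (3.4) to each index up to $K$ gives $M\le(1+m\tau)\mu_N+\delta_N+M/2$. Hence, for all large $N$,

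$$\sup_{k\ge N}\rho_k\le2(1+m\tau)\mu_N+2\delta_N .$$

This proves the first and third hypotheses of Lemma 3.2. The second follows from (3.4).

(b) Write $B_i=\kappa_iI$ for $i\in D$, and let $\kappa=\sum_{i\in D}\kappa_i\le L$. Then (3.2) reads

$$\rho_{k+1}+R_k\le(1-\gamma_k\kappa)\rho_k+\gamma_k\sum_{i\in D}\kappa_i\rho_{\sigma_i(k)}+\eta_k(1+\mu_k). \tag{3.5}$$

Thus $1+\mu_{k+1}\le(1+\eta_k)(1+\mu_k)$, so $\mu_k$ has a finite limit. This proves the first and third hypotheses.

The numbers $\tilde\rho_k=\rho_k+\sum_{j\ge k}\eta_j(1+\mu_j)$ satisfy (3.5) without its last term. The corresponding maxima $\tilde\mu_k$ are therefore nonincreasing. Since $1-\gamma_k\kappa\ge\theta$, induction on $l\ge0$ gives $\tilde\rho_{k+1+l}\le\tilde\mu_k-\theta^lR_k$. Hence $\tilde\mu_{k+\tau+1}\le\tilde\mu_k-\theta^\tau R_k$, and $\sum R_k<\infty$. ∎

We turn to necessity. The counterexamples have $S_i=I$ and $g_i=0$, so each agent simply returns the vector $A_ix_k$. Then (2.1) holds with $\alpha_k=1/k$, and

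$$y_k=x_k+\gamma_k\sum_{i\in D}B_i\big(x_{\sigma_i(k)}-x_k\big). \tag{3.6}$$

The next lemma lets us construct the orbit first and the operator $T$ afterwards.

**Lemma 3.4** *Let $\{x_k\}\subset\mathcal H$, and define $y_k$ by (3.6). Suppose that $\|x_k\|\to\infty$, $\|y_k\|\to\infty$, and*

$$\langle x_{k+1},x_{k+1}-y_k\rangle<0\quad\text{for all }k. \tag{3.7}$$

*Then there is a $C^\infty$ cutter $T$ with $\operatorname{Fix}(T)=\{0\}$ such that Algorithm 2.3, with $S_i=I$ and $g_i=0$, has a run whose norm tends to infinity.*

*Proof.* Each inequality (3.7) involves finitely many $x_j$, and each $x_j$ occurs in finitely many of them. So there are radii $r_j\in(0,1)$ such that all hypotheses persist when each $x_j$ is moved by less than $r_j$.

In (3.6), $y_k$ depends only on $x_1,\dots,x_k$. The coefficient of $x_k$ is $I-\gamma_k\sum_{i:\sigma_i(k)<k}B_i$, which is invertible. Moving $x_1,x_2,\dots$ in turn, we may thus assume that the $y_k$ are pairwise distinct.

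Inequality (3.7) says that $\|x_{k+1}-y_k/2\|<\|y_k\|/2$. Since $\|y_k\|\to\infty$, there is a locally finite family of disjoint closed balls, centered at the $y_k$, such that $\|x_{k+1}-y_k/2\|<\|y\|/2$ for all $y$ in the $k$-th ball. Take a smooth function $\chi_k:\mathcal H\to[0,1]$ supported in that ball, with $\chi_k(y_k)=1$. Set

$$Ty=\frac y2+\sum_k\chi_k(y)\Big(x_{k+1}-\frac{y_k}2\Big).$$

Then $T$ is smooth, $T0=0$, and $Ty_k=x_{k+1}$. For $y\ne0$ we have $\|Ty-y/2\|<\|y\|/2$, that is, $\langle y-Ty,-Ty\rangle<0$. So $T$ is a cutter with $\operatorname{Fix}(T)=\{0\}$. It satisfies the demiclosed principle by continuity. ∎

The space $\ell^2+BV$ enters through duality. For a real sequence $t$, put

$$G_l(t)=\sum_{k<l}\gamma_k\big(t_{\sigma_1(k)}-t_k\big).$$

If $t$ has finite support, then $G_l(t)$ is eventually constant. We denote its final value by $G_\infty(t)$.

**Lemma 3.5** *Suppose that $(\beta_{k,1})_k\notin\ell^2+BV$. For all $N\ge1$ and $\delta>0$ there is a finitely supported sequence $t$, vanishing for $k\le N$, such that*

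$$\|t\|_\infty\le\delta,\qquad\|\Delta t\|_2\le2\delta,\qquad\sup_l|G_l(t)|\le\tfrac32,\qquad G_\infty(t)\ge\tfrac12 .$$

*Proof.* Write $\beta_k=\beta_{k,1}$. We may assume that $\tau\bar\gamma\delta\le1/2$. Equip the finitely supported sequences vanishing for $k\le N$ with the norm $\max\{\|t\|_\infty,\|\Delta t\|_2\}$. By (2.3), $G_\infty(t)=\sum_kt_k\Delta\beta_k$.

Suppose that this functional were bounded. The Hahn–Banach theorem, applied to the embedding $t\mapsto(t,\Delta t)$ into $c_0\times\ell^2$, would give $w\in\ell^1$ and $p\in\ell^2$ with

$$G_\infty(t)=\sum_kw_kt_k+\sum_kp_k\Delta t_k .$$

Testing on unit vectors gives $\Delta\beta_k=w_k+p_{k-1}-p_k$ for $k>N$. Then $(\beta_k+p_{k-1})_{k\ge2}$ has bounded variation, contrary to the hypothesis.

So there is $t$ of norm at most $\delta$ with $|G_\infty(t)|\ge1$. Choose $K$ maximizing $|G_K(t)|$, and divide $t$ by $G_K(t)$. The norm is still at most $\delta$, and now $|G_l(t)|\le G_K(t)=1$ for all $l$.

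Finally, replace $t_k$ by $0$ for $k\ge K$. This leaves $G_l(t)$ unchanged for $l\le K$, and gives $\|\Delta t\|_2\le2\delta$. At most $\tau$ later summands are nonzero, so $|G_l(t)-1|\le\tau\bar\gamma\delta\le1/2$ for $l\ge K$. ∎

We can now prove the main theorem.

**Theorem 3.6** *Let a schedule satisfy Condition 2.2. Suppose that, for some $u\in\mathcal H$,*

$$\text{the vectors } u \text{ and } B_iu\ (i\in D) \text{ are linearly independent.} \tag{3.8}$$

*Then the schedule is safe if and only if*

$$(\beta_{k,i})_k\in\ell^2+BV\quad\text{for every } i\in D. \tag{3.9}$$

*If (3.9) fails, there is a $C^\infty$ cutter $T$ with $\operatorname{Fix}(T)=\{0\}$ such that, with $S_i=I$ and $g_i=0$, some run satisfies $\|x_k\|\to\infty$.*

*Proof.* Agents outside $D$ have zero backlog, so sufficiency is Proposition 3.3(a).

Suppose that (3.9) fails, say for $i=1$. Normalize $\|u\|=1$, and put $b_i=\|A_iu\|^2$. Note that $\gamma_k\sum_ib_i\le1$. We first construct scalar sequences that will prescribe $\|x_k\|^2$ and $\|A_ix_k\|^2$, and then realize them by vectors satisfying (3.7).

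*Step 1: an oscillation that pays for growth.* Set $N_1=1$. Given $N_n$, take $t^n$ from Lemma 3.5 with $N=N_n$ and $\delta=2^{-n}$, and choose $N_{n+1}>\tau+\max\operatorname{supp}t^n$. Call $[N_n,N_{n+1})$ the $n$-th block. Let $t=\sum_nt^n$, and define $s$ by

$$s_1=0,\qquad \Delta s_{N_n}=\frac1{2(\tau+1)n},\qquad \Delta s_k=0\ \text{ for all other }k .$$

Then $t$ is bounded, $s_k\to\infty$, and $\Delta t,\Delta s\in\ell^2$. Put

$$h_k=\Delta s_k+\gamma_k\sum_{i\in D}b_i\big(s_k-s_{\sigma_i(k)}\big)\ge0,\qquad c_k=\gamma_k\big(t_{\sigma_1(k)}-t_k\big)-h_k .$$

The jump of $s$ at $N_n$ contributes to $h_k$ only for $N_n\le k\le N_n+\tau$. So the sum of $h_k$ over any block is at most $1/2$. The summands of $G_\infty(t^n)$ vanish outside the $n$-th block, and inside it they equal $\gamma_k(t_{\sigma_1(k)}-t_k)$.

By Lemma 3.5, the sum of $c_k$ over a whole block is thus nonnegative, and its sum over an initial segment of a block lies in $[-2,3/2]$. Therefore

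$$\sum_{k=l}^{l'}c_k\ge-4\quad\text{for all } l\le l'. \tag{3.10}$$

*Step 2: a margin for the quadratic errors.* Define $\omega_0=1$ and

$$\omega_k=\tfrac12\omega_{k-1}+(\Delta t_k)^2+(\Delta s_k)^2 .$$

This sequence is positive and summable, and $\omega_{k-1}\le2\omega_k$. Below, $C$ denotes constants independent of $k$ and of the parameter $\varepsilon$ introduced in Step 3. Since the delays are bounded, $|c_k|\le C\sqrt{\omega_k}$.

Define $\zeta_1=0$ and $\zeta_{k+1}=\min\{0,\zeta_k+c_k-\omega_k\}$. By induction,

$$\zeta_k=\min_{1\le l\le k}\sum_{j=l}^{k-1}(c_j-\omega_j).$$

So $-4-\sum_j\omega_j\le\zeta_k\le0$ by (3.10). The recursion also gives

$$\Delta\zeta_k\le c_k-\omega_k,\qquad|\Delta\zeta_k|\le|c_k-\omega_k|\le C\sqrt{\omega_k}. \tag{3.11}$$

*Step 3: realization by vectors.* By (3.8), the map $x\mapsto\big(\|x\|^2,(\|A_ix\|^2)_{i\in D}\big)$ has surjective derivative at $u$. It therefore has a smooth local right inverse. In particular, there is a smooth map $\phi$ into $\mathcal H$, defined near a square $[-\delta_0,\delta_0]^2$, such that

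$$\|\phi(\xi,\xi')\|^2=1+\xi,\qquad\|A_i\phi(\xi,\xi')\|^2=b_i+\mathbf 1_{\{i=1\}}\,\xi'\quad(i\in D).$$

The map $F(\lambda,\xi,\xi')=\sqrt\lambda\,\phi(\xi/\lambda,\xi'/\lambda)$ has bounded partial derivatives on $[1,\infty)\times[-\delta_0,\delta_0]^2$, so it is Lipschitz there. Since $\zeta$ and $t$ are bounded, for small $\varepsilon>0$ we may define

$$x_k=F(1+\varepsilon s_k,\ \varepsilon\zeta_k,\ \varepsilon t_k).$$

Then, for $i\in D$,

$$\|x_k\|^2=1+\varepsilon(s_k+\zeta_k),\qquad\|A_ix_k\|^2=b_i(1+\varepsilon s_k)+\mathbf 1_{\{i=1\}}\,\varepsilon t_k. \tag{3.12}$$

The Lipschitz property, (3.11) and $\omega_{k-1}\le2\omega_k$ give

$$\|x_{k+1}-x_k\|+\|x_{k+1}-x_{\sigma_i(k)}\|\le C\varepsilon\sqrt{\omega_k}. \tag{3.13}$$

*Step 4: the cutter inequality.* With $y_k$ as in (3.6), we have the identity

$$\begin{aligned}2\langle x_{k+1},x_{k+1}-y_k\rangle={}&\|x_{k+1}\|^2-\|x_k\|^2+\gamma_k\sum_{i\in D}\big(\|A_ix_k\|^2-\|A_ix_{\sigma_i(k)}\|^2\big)\\&+\|x_{k+1}-x_k\|^2+\gamma_k\sum_{i\in D}\big(\|A_i(x_{k+1}-x_{\sigma_i(k)})\|^2-\|A_i(x_{k+1}-x_k)\|^2\big).\end{aligned}$$

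By (3.12), the first line on the right equals $\varepsilon(\Delta\zeta_k-c_k)$. This is at most $-\varepsilon\omega_k$ by (3.11). By (3.13), the second line is at most $C\varepsilon^2\omega_k$. So for small $\varepsilon$, inequality (3.7) holds for every $k$.

Finally, $\|x_k\|\to\infty$ by (3.12), and $y_k-x_k\to0$ by (3.13). Lemma 3.4 completes the proof. ∎

For one delayed agent $i$, condition (3.8) says exactly that $B_i$ is not scalar. Together with Proposition 3.3(b), the theorem thus decides the safety of every schedule with one delayed agent.

If $|D|<\dim\mathcal H$, condition (3.8) holds outside a proper algebraic set of networks. Indeed, for a fixed unit vector $u$ its failure is an algebraic condition. It does not fail when $u$ and $u_i$ $(i\in D)$ are orthonormal and each $A_i^*$ has range $\mathbb R(u+u_i)$.

Without delays all backlogs vanish. Proposition 3.3(a) then recovers [10, Theorem 4.1] without its boundedness hypothesis and without its inclusion hypothesis (ii).

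## 4 Implications for centralized multi-agent networked systems

We first apply the criterion to three kinds of imperfect communication. We say that an agent *loses the rounds* in $E\subset\{2,3,\dots\}$ if

$$\sigma_i(k)=\max\{j\le k:j\notin E\},$$

so that the mediator keeps the last estimate received. By (C-2), the strings of consecutive elements of $E$ must have bounded length.

**Corollary 4.1** *Assume Condition 2.2. Suppose that no agent other than agent 1 is delayed, and that $B_1$ is not scalar.*

*(i) If agent 1 loses the rounds in $E$, the schedule is safe if and only if $\sum_{k\in E}\gamma_k^2<\infty$. When $\inf\gamma_k>0$, this means that $E$ is finite.*

*(ii) If $\gamma_k$ is constant, the schedule is safe if and only if all but finitely many estimates of agent 1 are used exactly once.*

*(iii) If $\sigma_1(k)=k-1$ for all $k\ge2$, the schedule is safe if and only if $(\gamma_k)\in\ell^2+BV$.*

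*Proof.* We apply Theorem 3.6 to $\beta_k=\beta_{k,1}$.

(i) For $k\in E$ we have $\nu_{k,1}=0$, so $\Delta\beta_k=-\gamma_k$. If $\beta\in\ell^2+BV$, these increments are square-summable. The converse follows from $0\le\beta_k\le\sum_{l=k}^{k+\tau-1}\gamma_l\mathbf 1_E(l)$.

(ii) If $\gamma_k=\gamma$ and the $k$-th estimate is used $n_k$ times, then $\Delta\beta_k=\gamma(n_k-1)$. If $\beta\in\ell^2+BV$, this tends to zero, so $n_k=1$ eventually. Conversely, in that case $\beta$ is eventually constant.

(iii) Here $\beta_k=\gamma_k$ for $k\ge2$. ∎

With a constant step size, fixed lags and bounded reordering are therefore harmless, while reusing estimates infinitely often is unsafe. Even a fixed lag of one round is unsafe if $\gamma_k$ fails to converge, however slowly it varies.

The next result needs no independence condition.

**Theorem 4.2** *Fix step sizes satisfying (C-1) and a set $\Lambda$ of agents. The following are equivalent:*

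*(i) every schedule with these step sizes, bounded delays and $D\subset\Lambda$ is safe;*

*(ii) every such schedule in which a single agent loses rounds, no two of them consecutive, is safe;*

*(iii) either $A_i$ is a multiple of an isometry for every $i\in\Lambda$, or $\sum_k\gamma_k^2<\infty$.*

*Proof.* Clearly (i) implies (ii).

If (iii) fails, choose $i\in\Lambda$ with $B_i$ not scalar. The series $\sum\gamma_k^2$ diverges over the even or over the odd integers $k\ge2$. Let agent $i$ lose those rounds. By Corollary 4.1(i), statement (ii) fails.

Finally, assume (iii). In the first case Proposition 3.3(b) applies. In the second case $\beta_{k,i}\le\sum_{l=k}^{k+\tau-1}\gamma_l$ is square-summable, and Proposition 3.3(a) applies. ∎

The operator in Theorem 3.6 is built around one unbounded orbit, whereas [10] assumes bounded iterates. We now show that failure also occurs for linear operators, from almost every starting point, and with all iterates bounded. The mechanism is classical parametric resonance.

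Recall that a linear operator $T$ is firmly nonexpansive if $\langle x,Tx\rangle\ge\|Tx\|^2$ for all $x$. Such an operator is a cutter.

**Theorem 4.3** *Suppose that $B_1$ is not scalar. Let $\gamma_k=\gamma\in(0,1/L)$, $S_i=I$ and $g_i=0$, and let $r\ge2$ be an integer. There are a periodic set $E$, whose elements are at least $r$ apart, and linear firmly nonexpansive operators $T'$ and $T''$, each with fixed point set $\{0\}$, with the following properties. If agent 1 loses the rounds in $E$ and no other agent is delayed, then:*

*(i) for $T=T'$, we have $\limsup\|x_k\|^{1/k}>1$ for all $x_1$ outside a hyperplane;*

*(ii) for $T=T''$, every run is bounded, but no run starting outside a certain hyperplane converges.*

*Proof.* Let $\Pi$ be a plane spanned by orthonormal eigenvectors of $\gamma B_1$ with distinct eigenvalues $\lambda_1,\lambda_2\in[0,1)$. Let $J$ be the rotation of $\Pi$ by $\pi/2$. For $\varepsilon>0$ and $s\in[0,1]$, define

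$$T_s=s(I-\varepsilon J)^{-1}\ \text{ on }\Pi,\qquad T_s=0\ \text{ on }\Pi^\perp .$$

Since $J$ is skew, $T_s$ is firmly nonexpansive. Also $\|T_s\|<1$, so $\operatorname{Fix}(T_s)=\{0\}$.

By (3.6), a round without loss applies $T_s$. A string of $r-1$ such rounds followed by one lost round applies

$$W_s=T_s\big(T_s+\gamma B_1(I-T_s)\big)T_s^{r-2}.$$

On $\Pi$, put $P=\operatorname{diag}(r-\lambda_1,r-\lambda_2)$ and $\kappa=\sqrt{\det P}$. Let one period consist of $n_1=\lfloor\pi/(2\varepsilon)\rfloor$ rounds without loss, followed by $n_2=\lfloor\pi/(2\kappa\varepsilon)\rfloor$ such strings. The period map is $\Phi_s=W_s^{n_2}T_s^{n_1}$. It leaves $\Pi$ invariant and vanishes on $\Pi^\perp$.

On $\Pi$ we have

$$T_1=I+\varepsilon J+O(\varepsilon^2),\qquad W_1=I+\varepsilon PJ+O(\varepsilon^2),\qquad(PJ)^2=-\kappa^2I .$$

Hence, as $\varepsilon\to0$,

$$\Phi_1|_\Pi\to\exp\Big(\frac{\pi PJ}{2\kappa}\Big)\exp\Big(\frac{\pi J}2\Big)=\frac{PJ}\kappa\,J=-\frac P\kappa .$$

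The limit has spectral radius greater than one because $\lambda_1\ne\lambda_2$. Fix a small $\varepsilon$ for which $\Phi_1$ also has spectral radius greater than one. Since $\Phi_0=0$, by continuity some $\Phi_{s^*}$ has spectral radius exactly one. Set $T'=T_1$ and $T''=T_{s^*}$.

On $\Pi$, the $j$-th row of $T_s+\gamma B_1(I-T_s)$ is a convex combination of the $j$-th rows of $I$ and $T_s$. Its determinant is thus a convex combination of $1$, $s/(1+\varepsilon^2)$ and $\det(T_s|_\Pi)=s^2/(1+\varepsilon^2)$. It follows that $|\det(\Phi_s|_\Pi)|<1$. So for $s=1$ and $s=s^*$, the dominant eigenvalue of $\Phi_s$ is real and simple, and all other eigenvalues have modulus less than one.

For $s=1$ this proves (i). For $s=s^*$ the dominant eigenvalue is $\pm1$. So every run is bounded, and runs starting outside a hyperplane do not tend to $0$. By (3.6), the limit of a convergent run is a fixed point of $T''$, hence is $0$. This proves (ii). ∎

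When $\gamma<1/\sum_i\|A_i\|^2$, the example in (ii) satisfies every hypothesis of [10, Theorem 4.1], with $\alpha_k=1/k$. The only change is that one agent loses an arbitrarily small fraction of its replies.

## 5 Conclusion

We studied the subgradient-splitting method with boundedly delayed estimates, under the summability condition (2.1). The backlog condition (3.9) is always sufficient for convergence. It is necessary under (3.8), in particular for a single delayed agent whose operator is not a multiple of an isometry.

These results differ from the closest earlier work in three ways.

1. The necessary and sufficient condition of Chazan and Miranker [3] concerns one linear iteration and all schedules. Theorem 3.6 concerns one schedule and all problems with cutter constraints.
2. The delay tolerance of averaging [4, 6, 9, 12] extends to multiples of isometries. For this method and step sizes bounded away from zero, Theorem 4.2 shows that it extends to no other operators.
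3. Holding the last sample is known to generate energy in a passive communication channel [8]. Theorem 3.6 determines, under (3.8), exactly when the corresponding effect can destroy convergence of this method.

The operators in our counterexamples depend on the schedule and are not metric projections. We have not determined the safe schedules for projection constraints alone, for unbounded delays, or in general for several delayed agents violating (3.8).
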